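\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ot}{\widetilde O}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal L}
\newcommand{\FF}{\mathbb F}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Con}{Con}

\begin{document}
\title{Quasi-linear Erasure Decoding of One-point Hermitian Codes in Fixed Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that in any fixed characteristic, one-point Hermitian codes of length $n=q^3$ can be decoded in quasi-linear time from every set of erasures smaller than the designed distance.
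The algorithm is deterministic and needs no precomputation.
In characteristic $p$ it uses $\Ot(\min(p^{\omega-1},q)\,n)$ field operations, where $\omega$ is the matrix multiplication exponent, while module minimisation uses $\Ot(q^{\omega-1}n)$.
The method amplifies the decoding margin by Frobenius powers, and keeps all functions small by means of the Artin--Schreier subfields of the Hermitian function field.
Interpolation on an arbitrary set of affine rational points has the same complexity, and $\Ot(n^{(\omega+1)/3})$ further operations suffice for every correctable erasure pattern.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} article asks whether a one-point Hermitian code can be decoded faster when the error positions are already known.
Nielsen and Beelen \cite{NB} correct errors in these codes with $\Ot(n^{(\omega+2)/3})$ operations, for fixed decoder parameters.
Here $n=q^3$ is the length, $2\le\omega\le3$ is a feasible exponent for matrix multiplication, and $\Ot$ hides logarithmic factors.
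For very low rates, their Power decoder ends with an erasure problem for which they knew no sub-quadratic method \cite[Section V-C]{NB}.
For a Reed--Solomon code such a problem is easy, since the locator of the erased positions is a product of linear factors.
On the Hermitian curve the ideal of a point is not principal, and even the locator of a \emph{known} set is usually found by linear algebra.

The best bound we know for erasures is the same as that for errors.
Beelen, Rosenkilde and Solomatov \cite{BRS21} encode and unencode in time $\Ot(n)$, but this relies on having complete fibres of the coordinate $x$.
On an arbitrary set of points, structured linear algebra or the interpolation algorithm of \cite{BRS22} costs $\Ot(q^{\omega-1}n)=\Ot(n^{(\omega+2)/3})$.
The later decoders \cite{BN,HHM} have the same factor $q^{\omega-1}$, where $q$ enters as the least degree of a map from the curve to the line.
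Li's decoder \cite{Li} takes expected time $\Ot((t+1)n)$ for $t$ corrupted positions, which is quadratic when $t$ is proportional to $n$.
The quasi-linear interpolation of \cite{NRS} requires generic points and a precomputation depending on them.

We replace $q$ in the factor $q^{\omega-1}$ by the characteristic $p$.
Throughout, let
\[
 \kappa=\min(p^{\omega-1},q).
\]
Our main result is that any $d^\star-1$ erasures, $d^\star$ being the designed distance, can be corrected with $\Ot(\kappa n)$ operations.
This is $\Ot(n)$ for fixed $p$, and at most $\Ot(n^{4/3})$ for every $q$.
Table~\ref{tbl} lists this result and its consequences.

Two ideas are combined.
First, erasure decoding is a rounding problem in a fractional ideal, and a $p$th power multiplies the margin of that problem by $p$.
After logarithmically many steps the rounding is trivial.
Frobenius powers were used by Beelen and Montanucci \cite{BM} to remove the genus penalty in list decoding, at a cost proportional to the power taken.
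We avoid this cost by passing to a small ideal in the same class after each step.
Second, these ideals need only have degree $O(n)$, far above the genus.
Ideals of this size can be assembled from the subfields of degree $p$ over the $x$-line.
The norm relation behind this is classical \cite{KR,GS}, and such relations have been used for ideal computations in number fields \cite{BBVLV,BFHP}.

Sections~\ref{sec:codes} and~\ref{sec:modules} fix notation and tools.
Section~\ref{sec:dec} gives the decoder, in terms of a ``Frobenius chain'' for the erased set, together with a simple chain for every $q$.
Section~\ref{sec:small} builds the chain for small characteristic.
Section~\ref{sec:further} treats interpolation, larger erasure patterns and errors.
Three technical lemmas are proved in the appendices.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Task & Field operations in $\Ot$ & Theorem\\
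\midrule
Fewer than $d^\star$ erasures & $\kappa n$ & \ref{thm:main}\\
Interpolation on a set $S$ with pole order below $|S|+2g$ & $\kappa n$ & \ref{thm:interp}\\
Any correctable erasure pattern; minimal locator of a set & $\kappa n+n^{(\omega+1)/3}$ & \ref{thm:beyond}\\
$t$ errors and an erased set $E$, where $2t+|E|+g<d^\star$ & $\kappa n+q^{\omega-1}(t+g)$ & \ref{thm:beyond}\\
\bottomrule
\end{tabular}
\caption{Here $g$ is the genus. With $\omega=2.373$, the exponent $(\omega+1)/3$ is below $1.125$, while $(\omega+2)/3$ is about $1.458$.}
\label{tbl}
\end{table}

\section{One-point Hermitian codes}\label{sec:codes}

Let $q=p^e$ and $K=\FF_{q^2}$; since our statements are asymptotic, we assume $q>2$.
The Hermitian function field is $F=K(x,y)$ with $y^q+y=x^{q+1}$.
We recall some facts from \cite[Sections 6.4 and 8.3]{Sti}.
The genus is $g=q(q-1)/2$.
The function $x$ has a single pole $P_\infty$, and the other rational places form a set $\PP$ of $n=q^3$ points $(\alpha,\beta)$, with $q$ points for each $\alpha\in K$.
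The extension $F/K(x)$ is Galois with group $B=\{b\in K\mid b^q+b=0\}$, acting by $y\mapsto y+b$.
The functions without poles outside $P_\infty$ form the Dedekind ring $\OO=K[x,y]$, and we write them in the $K[x]$-basis $1,y,\dots,y^{q-1}$.

The \emph{order} of $h\in F$ is $\ord h=-v_{P_\infty}(h)$.
A divisor is \emph{affine} if its support avoids $P_\infty$, and a subset of $\PP$ is identified with the sum of its places.
We write $(h)$ for the affine part of the divisor of $h\ne0$.
It has degree $\ord h$ and determines $h$ up to a constant.
For example, $G=x^{q^2}-x$ has $(G)=\PP$.
An affine divisor $D$ gives the fractional ideal
\[
 J(D)=\{h\in F^*\mid (h)\ge -D\}\cup\{0\},
\]
and we have $J(D)J(D')=J(D+D')$ and $hJ(D)=J(D-(h))$.

For $m\ge0$, the code $\CC_m$ consists of the words $(f(P))_{P\in\PP}$ with $f\in\RR(mP_\infty)=\{f\in\OO\mid\ord f\le m\}$.
We decode $\CC_m$ for $0\le m<n$.
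Its designed distance is $d^\star=n-m$, and its dual is
\begin{equation}\label{eq:dual}
 \CC_m^\perp=\CC_{n+2g-2-m}.
\end{equation}

Expanding coefficients in $K((1/x))$, each $h\in F$ is uniquely a series in the monomials $x^iy^l$ with $i\in\mathbb Z$ and $0\le l<q$.
The orders $qi+(q+1)l$ of these monomials take every integer value exactly once, and $\ord h$ is the largest order that occurs.
The \emph{polynomial part} $[h]\in\OO$ is the sum of the terms with $i\ge0$.
Those terms have non-negative order, so
\begin{equation}\label{eq:round}
 \ord h<0\quad\Longrightarrow\quad [h]=0 .
\end{equation}

We count operations in $K$ and on integers of $O(\log q)$ bits.
All algorithms are deterministic.
A \emph{linear circuit} is a straight-line program over $K$ using only additions and multiplications by constants.
The usual quasi-linear algorithms \cite{vzGG} for multiplying or dividing by a fixed polynomial, and for evaluating or interpolating at fixed points, are linear circuits.

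Every word in $K^\PP$ is the evaluation of a unique element of $\OO$ of $x$-degree less than $q^2$, which we call its \emph{Lagrange function}.
Passing between the two, one variable at a time, is a linear circuit of size $\Ot(n)$ \cite[Section II]{NB}, \cite{BRS21}.
The Lagrange function of the values of $h\in\OO$ is the coefficient-wise remainder of $h$ modulo $G$, so its order is at most $\ord h$.

The next two lemmas are proved in Appendices~\ref{app:arith} and~\ref{app:test}.

\begin{lemma}\label{lem:arith}
Let $h_1,h_2\in\OO$ have order at most $t$.
\begin{enumerate}
\item If $t\ge q$, then $h_1h_2$ can be computed in time $\Ot(t)$.
\item If $t\ge q^2$ and $h_2\neq0$, then the terms of $h_1/h_2$ of order at least $-t$ can be computed in time $\Ot(t)$.
\item If $t\ge q^2$ and $Q$ divides $q$, then $h_1^Q$ can be computed in time $\Ot(Qt)$, by raising each coefficient in $K$ to the power $Q$ and then applying a linear circuit.
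\end{enumerate}
\end{lemma}

We will divide and extract roots pointwise, at places of such large degree that our denominators cannot vanish there.

\begin{lemma}\label{lem:test}
In time $\Ot(n)$ one can construct an extension $L=K(\xi)$ of degree $M$, with $\frac32q^2<M<3q^2$, and an element $\eta\in L$ with $\eta^q+\eta=\xi^{q+1}$.
Call the points $(\xi,\eta+b)$, $b\in B$, the \emph{test places}, and let $\ev(h)\in L^B$ be the values of $h$ there. Then:
\begin{enumerate}
\item For $h\in\OO$ of order at most $t$, a linear circuit of size $\Ot(t+n)$ computes $\ev(h)$.
\item A linear circuit of size $\Ot(n)$ recovers any $h\in\OO$ of order at most $3n/2$ from $\ev(h)$.
\item For $Q$ dividing $q$, a $Q$th root in $L$ costs $\Ot(q^2)$. It is obtained by permuting and scaling the coordinates over $K$ and taking their $Q$th roots.
\end{enumerate}
\end{lemma}

In particular, no non-zero polynomial in $K[x]$ of degree at most $q^2$ vanishes at a test place.

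\section{Module Minimisation}\label{sec:modules}

Our erasure decoder applies module minimisation only to modules of rank $p$.
Rank $4q$ appears in Section~\ref{sec:further}.
Given a shift $\mathbf s\in\mathbb Z^\nu$, the $\mathbf s$-degree of $\mathbf v\in K[x]^\nu$ is $\max_i(\deg v_i+s_i)$, and its leading position is the largest $i$ attaining the maximum.
A submodule of rank $\nu$ has a unique $\mathbf s$-Popov basis, of which we need three standard properties.
Its $i$th row has least $\mathbf s$-degree among the non-zero vectors with leading position $i$.
A vector of $\mathbf s$-degree at most $0$ is a $K[x]$-combination of rows of $\mathbf s$-degree at most $0$.
No entry has larger degree than the determinant.

\begin{proposition}[{\cite[Corollary 2.11]{BRS22}, \cite{LNZ}}]\label{prop:popov}
Consider a $\nu'\times\nu$ matrix over $K[x]$ of rank $\nu$, with entries of degree at most $d$, where $d\ge1$.
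For any shift $\mathbf s$, the $\mathbf s$-Popov basis of its row space can be computed deterministically in time $\Ot(\nu'\nu^{\omega-1}d)$.
If $\nu'=\nu$, the same bound holds for its determinant.
\end{proposition}

\section{Fast Erasure Decoding}\label{sec:dec}

Suppose that $f\in\RR(mP_\infty)$ was sent, and that the positions in $E\subset\PP$ were erased, with $|E|<d^\star$.
Fill these positions with zeroes and let $R$ be the Lagrange function of the result.
Since $R-f$ vanishes on $\PP\setminus E$, we have
\begin{equation}\label{eq:start}
 \frac RG=\varphi_0+\frac fG,\qquad \varphi_0=\frac{R-f}{G}\in J(E),\qquad \ord\frac fG\le-|E|-1 .
\end{equation}
Non-zero elements of $J(D)$ have order at least $-\deg D$.
An element of $J(D)$ is therefore determined by an approximation whose error has order at most $-\deg D-\delta$, for any \emph{margin} $\delta\ge1$.
In \eqref{eq:start} the margin is $1$.
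A $Q$th power, with $Q$ a power of $p$, multiplies both $D$ and $\delta$ by $Q$.
Multiplication by a function changes $D$ within its class and preserves $\delta$.
We alternate these two operations.

\subsection{Decoding Along a Frobenius Chain}

\begin{definition}\label{def:chain}
Consider triples $(Q_j,U_j,N_j)$, $j=1,\dots,k$, where $Q_j\ge1$ divides $q$, $U_j\in\OO$ is non-zero, and $N_j\in K[x]$ is non-zero of degree at most $q^2$.
Put $u_j=U_j/N_j$, and define affine divisors by
\[
 D_0=E,\qquad D_j=Q_jD_{j-1}-(u_j).
\]
The triples form a \emph{Frobenius chain} for $E$ if $Q_1\cdots Q_k>n$ and $0\le D_j\le(N_j)$ for $j=1,\dots,k$.
The \emph{weight} of the chain is $Q_1+\dots+Q_k$.
\end{definition}

Note that $\deg D_j\le n$ for all $j$.
The divisors $D_j$ are used only in the analysis.
For $h\in F$, let $\{h\}$ be the sum of the finitely many terms of $h-[h]$ of order at least $-2n$.
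In Algorithm~\ref{alg}, operations on $L^B$ are component-wise.

\begin{algorithm}[h]
\caption{Erasure decoding}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} The function $R$ and a Frobenius chain for $E$.
\Statex \textbf{Output:} The sent function $f$.
\State $\rho_0\gets\{R/G\}$
\For{$j=1,\dots,k$}
 \State $\sigma\gets u_j\rho_{j-1}^{Q_j}$,\quad $a_j\gets[\sigma]$,\quad $\rho_j\gets\{\sigma\}$\label{l:up}
\EndFor
\State $\mathbf v_k\gets\ev([N_k\rho_k])/\ev(N_k)$
\For{$j=k,\dots,1$}
 \State $\mathbf v_{j-1}\gets\big((\mathbf v_j+\ev(a_j))/\ev(u_j)\big)^{1/Q_j}$\label{l:down}
\EndFor
\State \Return the function recovered from $\ev(R)-\ev(G)\mathbf v_0$ by Lemma~\ref{lem:test}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
If $|E|<d^\star$, then Algorithm~\ref{alg} returns $f$. Its complexity is $\Ot(n)$ times the weight of the chain.
\end{proposition}
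\begin{proof}
Starting from $\varphi_0$ in \eqref{eq:start}, define
\begin{equation}\label{eq:phi}
 \varphi_j=u_j\varphi_{j-1}^{Q_j}-a_j .
\end{equation}
Since $u_jJ(Q_jD_{j-1})=J(D_j)$ and $a_j\in\OO\subseteq J(D_j)$, we have $\varphi_j\in J(D_j)$ for all $j$.
Let $\varepsilon_j=\rho_j-\varphi_j$. We claim that
\begin{equation}\label{eq:margin}
 \ord\varepsilon_j\le-\deg D_j-\delta_j,\qquad\text{where }\delta_j=\min(Q_1\cdots Q_j,\;n+1).
\end{equation}
As $[R/G]=0$, and as $Q_j$th powers are additive,
\[
 \varepsilon_0=f/G-t_0,\qquad \varepsilon_j=u_j\varepsilon_{j-1}^{Q_j}-t_j ,
\]
where $t_j$ is the tail discarded when forming $\rho_j$.
This tail has order at most $-2n-1\le-\deg D_j-\delta_j$.
The case $j=0$ now follows from \eqref{eq:start}.
For $j\ge1$ we have $\ord u_j=Q_j\deg D_{j-1}-\deg D_j$, so by induction
\[
 \ord\big(u_j\varepsilon_{j-1}^{Q_j}\big)\le-\deg D_j-Q_j\delta_{j-1}\le-\deg D_j-\delta_j .
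\]
This proves \eqref{eq:margin}.

At the end of the chain $\delta_k=n+1$, while $\ord N_k\le n$. Hence $\ord(N_k\varepsilon_k)<0$.
Also $N_k\varphi_k\in\OO$, because $D_k\le(N_k)$.
By \eqref{eq:round}, $[N_k\rho_k]=N_k\varphi_k$.
No $D_j$ contains a test place, so at these places every $\varphi_j$ is regular and every $u_j$ is regular and non-zero.
Thus $\mathbf v_k=\ev(\varphi_k)$.
Since $Q_j$th roots in $L$ are unique, \eqref{eq:phi} gives $\mathbf v_j=\ev(\varphi_j)$ for all $j$.
The last line therefore recovers $R-G\varphi_0=f$.

For the complexity, note that $x^{3q^2}\rho_{j-1}$ lies in $\OO$ and has order $O(n)$, and that $\ord U_j\le(Q_j+1)n$.
We have
\[
 \sigma=\frac{U_j\,(x^{3q^2}\rho_{j-1})^{Q_j}}{N_j\,x^{3q^2Q_j}},
\]
and the numerator costs $\Ot(Q_jn)$ by Lemma~\ref{lem:arith}.
The denominator lies in $K[x]$, so $a_j$ and $\rho_j$ are obtained from $q$ univariate divisions in degree $O(Q_jq^2)$.
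The same applies to $\rho_0$, in degree $O(q^2)$.
By Lemma~\ref{lem:test}, round $j$ of Line~\ref{l:down} costs $\Ot(Q_jn)$, and the remaining lines cost $\Ot(n)$.
\end{proof}

\subsection{A Chain From Tangent Lines}

For $P=(\alpha,\beta)\in\PP$, let $\ell_P=y-\alpha^qx+\beta^q$ be the tangent line at $P$.
It satisfies $\ell_P^q+\ell_P=(x-\alpha)^{q+1}$, so its zeroes lie on the fibre $x=\alpha$, where it equals $y-\beta$.
As $\ord\ell_P=q+1$, we get the well-known identity $(\ell_P)=(q+1)P$. Thus
\begin{equation}\label{eq:T}
 T_E=\prod_{P\in E}\ell_P\qquad\text{satisfies}\qquad (T_E)=(q+1)E .
\end{equation}

\begin{proposition}\label{prop:tangent}
For every $E\subseteq\PP$, a Frobenius chain of weight $4q$ can be computed in time $\Ot(qn)$.
\end{proposition}
\begin{proof}
Let $D_0,\dots,D_4$ alternate between $E$ and $\PP\setminus E$, and take $(Q_j,U_j,N_j)=(q,T_{D_{j-1}},G)$.
Then $(u_j)=(q+1)D_{j-1}-\PP=qD_{j-1}-D_j$, and $q^4>n$.
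The two products of tangent lines have order at most $(q+1)n$, so product trees compute them in time $\Ot(qn)$.
\end{proof}

This already gives a decoder of complexity $\Ot(n^{4/3})$ which uses no matrix arithmetic.

\section{Fast Chains in Small Characteristic}\label{sec:small}

In this section $e\ge2$, so $p^2\le q$.
We want a chain with every $Q_j\le p$.
For this we need a divisor of degree at most $n$ in each of the classes of $E,pE,p^2E,\dots$, together with the functions that link them.

\subsection{The Artin--Schreier Subfields}

Identify $B$ with $\FF_p^e$.
Let $X$ be the set of non-zero linear forms $\chi:B\to\FF_p$ whose last non-zero coefficient is $1$.
There is one such form for each hyperplane, so $|X|=(q-1)/(p-1)$.
Put $r=q/p$ and $r'=(r-1)/(p-1)$.

For $\chi\in X$, scale the additive polynomial $\prod_{b\in\ker\chi}(Y-b)$ to a polynomial $Z_\chi(Y)$ that agrees with $\chi$ on $B$.
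Then $Z_\chi^p-Z_\chi$ has degree $q$ and vanishes on $B$, so it equals $c_\chi(Y^q+Y)$ with $c_\chi\in K^*$.
The fixed field of $\ker\chi$ is therefore
\[
 F_\chi=K(x,z),\qquad z=Z_\chi(y),\qquad z^p-z=c_\chi x^{q+1},
\]
and $[F:F_\chi]=r$.
By \cite[Proposition 6.4.1]{Sti}, $F_\chi$ has genus $g'=(p-1)q/2$ and a single place at infinity, where $x$ and $z$ have pole orders $p$ and $q+1$.
The functions with no other pole form the ring $\OO_\chi=K[x,z]$.
Note that $|X|\,g'=g$.
Below the test places lie the $p$ points $(\xi,Z_\chi(\eta)+t)$, $t\in\FF_p$, and the test place indexed by $b$ lies above the one with $t=\chi(b)$.

Let $E_\chi$ be the sum, with multiplicity, of the places of $F_\chi$ below the places of $E$.
Its conorm to $F$ is $\Con(E_\chi)=\sum_{b\in\ker\chi}b(E)$.
A non-zero $b\in B$ lies in $r'$ hyperplanes, while $0$ lies in all $r+r'$ of them.
This gives the norm relation
\begin{equation}\label{eq:norm}
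 \sum_{\chi\in X}\Con(E_\chi)=rE+r'(V),\qquad\text{where } V=\prod_{(\alpha,\beta)\in E}(x-\alpha).
\end{equation}

We must move data between $F$ and all the $F_\chi$ at once.
The following lemma, proved in Appendix~\ref{app:radon}, does this.

\begin{lemma}\label{lem:radon}
Let $\Gamma$ be an abelian group. Each of the following costs $O(epq)$ group operations.
\begin{enumerate}
\item Given $\theta:X\times\FF_p\to\Gamma$, compute $\sum_{\chi\in X}\theta(\chi,\chi(b))$ for all $b\in B$.
\item Given $\theta:B\to\Gamma$, compute $\sum_{b:\,\chi(b)=t}\theta(b)$ for all $(\chi,t)\in X\times\FF_p$.
\end{enumerate}
\end{lemma}

\subsection{Locators in One Subfield}

In this subsection, orders, divisors and the ideals $J(\cdot)$ refer to a fixed $F_\chi$.
The locators we need can be too large to write down, so we compute only their values.

\begin{lemma}\label{lem:miller}
Let $A\ge0$ be supported on the affine rational places of $F_\chi$, with multiplicities at most $q^5$.
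In time $\Ot(p^\omega q^2)$ one can compute a non-zero $N\in K[x]$, and the $p$ values below the test places of a function $\Lambda\in\OO_\chi$, such that
\[
 (\Lambda)=A+D,\qquad 0\le D\le(N),\qquad \deg D=\deg N\le g'.
\]
If $A$ is the affine divisor of a function, then $D=0$.
\end{lemma}
\begin{proof}
We take $\Lambda$ to be a non-zero element of least order in $J(-A)$, and define $D$ by $(\Lambda)=A+D$.
Then $J(-A)=\Lambda J(D)$, and $\deg D\le g'$ by Riemann's theorem.
If $A$ is the affine divisor of a function, that function has the least possible order $\deg A$, so $D=0$.
We take $N$ to be the characteristic polynomial of $x$ acting on $J(D)/\OO_\chi$, up to a constant.
It has degree $\deg D$ and annihilates this module, so $D\le(N)$.

Along with $N$ and the values of $\Lambda$, we maintain a $K[x]$-basis of the ideal $NJ(D)\subseteq\OO_\chi$ whose elements have $x$-degree $O(pq)$.
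For $A=0$ we use $\Lambda=N=1$ and the basis $1,z,\dots,z^{p-1}$.
By writing the multiplicities in binary, we reach any $A$ in $O(\log q)$ steps $A\mapsto2A+C$, where $C$ is a sum of distinct affine rational places.
We describe one step.

The $p^2$ pairwise products of the basis elements span $N^2J(2D)$.
Proposition~\ref{prop:popov} reduces them to a Popov basis in time $\Ot(p^{\omega+1}\cdot pq)\subseteq\Ot(p^\omega q^2)$.
The determinant of this basis has degree $2(p-1)\deg N\le q^2$, which bounds the degrees of its entries.
By Lagrange interpolation, in time $\Ot(pq^2)$, we find $R_C\in\OO_\chi$ of $x$-degree less than $q^2$ which is $0$ on $C$ and $1$ at the other affine rational places.
The zeroes of $G$ are exactly these $pq^2$ places and are simple, so $G$ and $R_C$ generate $J(-C)$.
Multiplying the Popov basis by $G$ and by $R_C$ thus gives $2p$ elements of $x$-degree $O(q^2)$ that span
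\[
 I=N^2J(2D-C).
\]

The order of $x^iz^l$ is $p(i+rl)+l$.
For the shift $\mathbf s=(0,r,\dots,(p-1)r)$, with positions numbered from $0$, the order of an element is therefore $p$ times its $\mathbf s$-degree plus its leading position.
Hence the $\mathbf s$-Popov basis $b_0,\dots,b_{p-1}$ of $I$ consists of elements of least order in each residue class modulo $p$.
Computing it costs $\Ot(p^\omega q^2)$.
Let $h$ be the $b_l$ of least order; this order is $O(pq^2)$.
The elements $h,hz,\dots,hz^{p-1}$ of $I$ meet all residue classes, so
\begin{equation}\label{eq:spread}
 \ord b_l\le\ord h+(p-1)(q+1).
\end{equation}

Since $J(-2A-C)=(\Lambda/N)^2I$, we may take $\Lambda'=\Lambda^2h/N^2$ as the new function.
Its values follow from those of $\Lambda$ and $h$, as $N(\xi)\ne0$.
The new divisor $D'$ satisfies $I=hJ(D')$, so $J(D')/\OO_\chi\cong I/h\OO_\chi$, and the new polynomial is
\[
 N'=\det(h,hz,\dots,hz^{p-1})\big/\det(b_0,\dots,b_{p-1}).
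\]
These determinants cost $\Ot(p^\omega q^2)$.
The elements $N'b_l/h$ form a basis of $N'J(D')$.
By \eqref{eq:spread} their orders are at most $pg'+(p-1)(q+1)$, so their $x$-degrees are again $O(pq)$.

Apart from the matrix computations, the step uses $p^2$ products of elements of order $O(q^2)$, and $O(p)$ products, exact quotients and evaluations of elements of order $O(pq^2)$.
Parts 1 and 2 of Lemma~\ref{lem:arith} hold in $\OO_\chi$ too (Appendix~\ref{app:arith}), so these cost $\Ot(p^2q^2)$ in total.
\end{proof}

\begin{remark}
Lemma~\ref{lem:miller} is Miller's double-and-add method \cite{Miller}, with ideal reduction in the manner of Hess \cite{Hess}.
Writing a huge element as a product of powers of small ones, as both this lemma and a Frobenius chain do, is known in number theory as a compact representation \cite{BTW}.
For Reed--Solomon codes, Didier \cite{Didier} also evaluates an erasure locator by a fast transform without expanding it.
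\end{remark}

\subsection{Assembling the Chain}

The relation \eqref{eq:norm} describes $rE$ rather than $E$.
The tangent lines bridge the difference, because $E=(q+1)E-p\cdot rE$.

\begin{proposition}\label{prop:chain}
Let $e\ge2$. For every $E\subseteq\PP$, a Frobenius chain of weight $O(ep)$ can be computed in time $\Ot(p^{\omega-1}n)$.
\end{proposition}
\begin{proof}
Let $k=3e+2$, $Q_1=1$ and $Q_2=\dots=Q_k=p$, so that $Q_1\cdots Q_k=pn$.
For $\chi\in X$ and $1\le j\le k$, apply Lemma~\ref{lem:miller} to $p^jE_\chi$, whose multiplicities are at most $p^kr\le q^5$.
Call the results $\Lambda_{\chi,j}$, $D_{\chi,j}$ and $N_{\chi,j}$.
Apply it also to $(q+1)E_\chi$.
By \eqref{eq:T} this is the affine divisor of the norm of $T_E$ to $F_\chi$, so the resulting function satisfies $(\Lambda_{\chi,0})=(q+1)E_\chi$.

Returning to $F$, put $\mu_0=V^{-r'(q+1)}\prod_\chi\Lambda_{\chi,0}$, and for $1\le j\le k$ put
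\[
 \mu_j=V^{-r'p^j}\prod_{\chi}\Lambda_{\chi,j},\qquad
 D_j=\sum_\chi\Con(D_{\chi,j}),\qquad
 N_j=\prod_\chi N_{\chi,j}.
\]
Then $0\le D_j\le(N_j)$, $\deg N_j\le g\le q^2$ and $\deg D_j\le rg$.
By \eqref{eq:norm},
\[
 (\mu_0)=r(q+1)E,\qquad (\mu_j)=p^{j-1}qE+D_j\quad(j\ge1).
\]
So $\mu_0$ is a constant multiple of $T_E^r$.
Since $K$ is perfect, $\mu_0=T^r$ for a constant multiple $T$ of $T_E$.
Define
\[
 u_1=T/\mu_1,\qquad u_j=\mu_{j-1}^p/\mu_j\quad(2\le j\le k).
\]
Then $(u_1)=E-D_1$ and $(u_j)=pD_{j-1}-D_j$, as Definition~\ref{def:chain} requires.
With $D_0=E$, the function $U_j=N_ju_j$ has the effective affine divisor $(N_j)-D_j+Q_jD_{j-1}$.
Hence $U_j\in\OO$, and
\begin{equation}\label{eq:size}
 \ord U_j\le qg+\max(n,prg)\le 3n/2 .
\end{equation}

It remains to bound the cost.
Each $Z_\chi$ has at most $e$ terms.
Computing all of them, and their values at $\eta$ and at one point of each fibre $x=\alpha$, takes time $\Ot(n)$.
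The chosen points identify each fibre with $B$.
Part 2 of Lemma~\ref{lem:radon}, applied on each fibre to the indicator function of $E$, then gives all $E_\chi$ in time $\Ot(pn)$.
The $(k+1)|X|$ uses of Lemma~\ref{lem:miller} cost $\Ot(p^{\omega-1}n)$, since $|X|\le2q/p$.
Part 1 of Lemma~\ref{lem:radon}, with $\Gamma=L^*$, gives each $\ev(\prod_\chi\Lambda_{\chi,j})$ in time $\Ot(pn)$.
A product tree gives $V$, and hence $V(\xi)\ne0$, in time $\Ot(n)$.
Component-wise operations now yield the $\ev(\mu_j)$, then $\ev(T)=\ev(\mu_0)^{1/r}$, and then the $\ev(U_j)$, in time $\Ot(n)$.
By \eqref{eq:size} and Lemma~\ref{lem:test}, the $U_j$ are recovered in time $\Ot(n)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0\le m<n$ and $E\subset\PP$ with $|E|<n-m$.
Given $E$ and the values of $f\in\RR(mP_\infty)$ on $\PP\setminus E$, one can compute $f$ deterministically in time $\Ot(\kappa n)$.
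\end{theorem}
\begin{proof}
If $e=1$, then $\kappa=q$ and we use the chain of Proposition~\ref{prop:tangent}.
If $e\ge2$, then $\kappa=p^{\omega-1}$ and we use that of Proposition~\ref{prop:chain}.
Now apply Proposition~\ref{prop:alg}.
\end{proof}

\section{Interpolation, Locators and Errors}\label{sec:further}

\subsection{Interpolation on Arbitrary Sets}

Nielsen and Beelen interpolate on all of $\PP$ with order less than $n+2g$ in quasi-linear time.
Transposing our decoder extends this to every subset.
We use the transposition principle \cite{BLS}: reversing a linear circuit gives a circuit for the transposed map, whose size is linear in the original size and the numbers of inputs and outputs.

\begin{theorem}\label{thm:interp}
Let $S\subseteq\PP$ and $\mathbf a\in K^S$.
In time $\Ot(\kappa n)$ one can compute $h\in\OO$ with $\ord h<|S|+2g$ and $h(P)=a_P$ for all $P\in S$.
In the same time one can compute $\Lambda\in\OO$ of order exactly $|S|+2g$ that vanishes on $S$.
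\end{theorem}
\begin{proof}
If $S=\PP$, let $h$ be the Lagrange function.
Otherwise put $m=n-|S|-1$, and consider Algorithm~\ref{alg} with erased set $S$ and the chain used in Theorem~\ref{thm:main}.
Once the chain is fixed, the algorithm is a linear circuit, except for coordinate-wise $Q_j$th powers in Line~\ref{l:up} and $Q_j$th roots in Line~\ref{l:down}.
Give the input level $0$.
Let these powers lead from level $j-1$ to level $j$, and the roots from level $j$ back to level $j-1$.
Then $\rho_j$, $a_j$ and $\mathbf v_j$ have level $j$, only values of equal level are added, and the output has level $0$.
Replace every value and every constant at level $j$ by its $(Q_1\cdots Q_j)$th root in $K$.
This respects sums and products, leaves input and output unchanged, and turns the powers and roots into identities.

We have thus written down, in time $\Ot(\kappa n)$, a linear circuit for the decoder.
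Compose it with Lagrange interpolation and with evaluation on $S$.
The result computes a matrix $H$ such that $H\mathbf c|_{\PP\setminus S}=\mathbf c|_S$ for all $\mathbf c\in\CC_m$.
By transposition we compute the word that equals $\mathbf a$ on $S$ and $-H^\top\mathbf a$ elsewhere.
This word is orthogonal to $\CC_m$, so by \eqref{eq:dual} it lies in $\CC_{|S|+2g-1}$.
Its Lagrange function is the required $h$.

For $\Lambda$, take the monomial of order $|S|+2g$, which lies in $\OO$, and subtract the interpolant $h$ of its values on $S$.
\end{proof}

\subsection{A Key Equation of Small Degree}

Dividing by the function $\Lambda$ of Theorem~\ref{thm:interp} shrinks a key equation on $S$ to one whose size does not depend on $|S|$.

\begin{proposition}\label{prop:key}
Let $S\subseteq\PP$, let $R$ be a Lagrange function, and let $\tau,w$ be integers with $0\le\tau\le n$ and $|S|-1-\tau\le w\le2n$.
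Call $(\lambda,\psi)\in\OO^2$ a \emph{solution} if $\ord\lambda\le\tau$, $\ord\psi\le w$, and $\psi-\lambda R$ vanishes on $S$.
In time $\Ot(\kappa n+q^{\omega-1}(\tau+g))$ one can find a solution with $\lambda\ne0$ or decide that there is none.
If $R=0$, the same holds with the condition $\psi\ne0$ instead.
\end{proposition}
\begin{proof}
Take $\Lambda$ from Theorem~\ref{thm:interp}.
Then $(\Lambda)=S+D$ with $D\ge0$ of degree $2g$, and $J(-S)=\Lambda J(D)$.
The ideal $J(-S)$ is generated by $h_1=G$ and the Lagrange function $h_2$ that is $0$ on $S$ and $1$ elsewhere.
Put $h_0=R$ and $\theta_i=h_i/\Lambda-[h_i/\Lambda]$.
Then $J(D)=\OO+\OO\theta_1+\OO\theta_2$.
Here the coefficients of $\theta_1$ and $\theta_2$ may be reduced modulo $J(-D)$, since $J(-D)J(D)=\OO$.
By Riemann--Roch, $\RR((4g-1)P_\infty)$ maps onto $\OO/J(-D)$.
The solutions are therefore exactly the pairs given by
\begin{equation}\label{eq:key}
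 \psi/\Lambda=a+b\theta_1+c\theta_2+\lambda\theta_0,\qquad a,b,c,\lambda\in\OO,
\end{equation}
where $\ord b,\ord c<4g$, $\ord\lambda\le\tau$, and the right-hand side has order at most $w'=w-|S|-2g$.

Let $W=q+\lceil(6g+2\tau)/q\rceil$ and $\Theta_i=[x^W\theta_i]$.
By Lemma~\ref{lem:arith} these cost $\Ot(n)$.
We have $\ord(\theta_i-x^{-W}\Theta_i)<-6g-2\tau$.
Under the bounds on $b$, $c$ and $\lambda$, replacing each $\theta_i$ by $x^{-W}\Theta_i$ thus changes \eqref{eq:key} by an element of order at most $-2g-\tau-1\le w'$.
So the solutions come exactly from the vectors
\[
 \big(x^Wa+b\Theta_1+c\Theta_2+\lambda\Theta_0,\ b,\ c,\ \lambda\big)\in\OO^4
\]
whose components have orders at most $w'+qW$, $4g-1$, $4g-1$ and $\tau$.

Without these bounds, the vectors form a $K[x]$-module of rank $4q$, with an explicit basis of degree $O(W)$.
The bounds restrict the degree of each of the $4q$ entries, so they say that the $\mathbf s$-degree is at most $0$ for a suitable shift $\mathbf s$.
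We compute the $\mathbf s$-Popov basis in time $\Ot(q^\omega W)=\Ot(q^{\omega-1}(\tau+g))$.
Both $\lambda$ and $\psi$ depend $K[x]$-linearly on the vector.
Hence, if some solution has $\lambda\ne0$, or $\psi\ne0$, then so does a row of $\mathbf s$-degree at most $0$.
The condition $\lambda\ne0$ can be read off the row.
If $R=0$, then $\psi/\Lambda\in J(D)$ is zero or has order at least $-2g$, so $\psi\neq0$ exactly when the first component has order at least $qW-2g$.
For the chosen row we obtain $\psi$ from \eqref{eq:key} in time $\Ot(n)$, using $\Lambda\theta_i=h_i-\Lambda[h_i/\Lambda]$.
\end{proof}

\begin{theorem}\label{thm:beyond}
Let $0\le m<n$.
\begin{enumerate}
\item Given values on any $S\subseteq\PP$, one can find $f\in\RR(mP_\infty)$ taking them, or decide that none exists, in time $\Ot(\kappa n+n^{(\omega+1)/3})$.
\item In the same time one can find a non-zero element of $\OO$ of least order vanishing on $S$.
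\item Given $t\ge0$ and an erased set $E$ with $2t+|E|+g<d^\star$, one can decode $\CC_m$ from these erasures and at most $t$ errors in time $\Ot(\kappa n+q^{\omega-1}(t+g))$.
\end{enumerate}
\end{theorem}
\begin{proof}
In parts 1 and 3, let $R$ be the Lagrange function of the given values, extended by zeroes.
Note that $q^{\omega-1}g\le n^{(\omega+1)/3}$.

For part 1, if $|S|>m$ we run the decoder of Theorem~\ref{thm:main} and check its output.
Otherwise we use Proposition~\ref{prop:key} with $\tau=0$ and $w=m$; then $\lambda$ is a constant and $f=\psi/\lambda$.
For part 2 we take $R=0$ and $\tau=0$, and find the least feasible $w$ between $|S|$ and $|S|+g$ by bisection.

For part 3, choose a set $S$ of $m+2t+g+1$ unerased positions, and put $\tau=t+g$ and $w=m+\tau$.
By Riemann's theorem some non-zero $\lambda$ of order at most $\tau$ vanishes at the errors, and then $(\lambda,\lambda f)$ is a solution.
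For any solution, $\psi-\lambda f$ has order at most $w$ and at least $|S|-t=w+1$ zeroes, so it is zero.
We find a solution with $\lambda\ne0$ and compute $f=\psi/\lambda$ by Lemma~\ref{lem:arith}.
\end{proof}

\begin{remark}
Part 1 corrects every erasure pattern that leaves the codeword determined, which covers the erasure step of \cite[Section V-C]{NB}.
It also encodes systematically from any information set.
When $S$ is the set of error positions, the function in part 2 is, up to a constant, the error locator of \cite[Section V-A]{NB}.
\end{remark}

\section{Conclusion}

In fixed characteristic, erasures up to the designed distance of a one-point Hermitian code cost no more than encoding, apart from logarithmic factors.
The construction rests on three features of the curve.
It is an elementary abelian $p$-cover of the line, its tangent lines make $(q+1)E$ principal, and $qg<n$, so that the divisors assembled from the subfields are no larger than the code.

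For prime $q$ our bound is only $\Ot(n^{4/3})$.
For a number of \emph{errors} proportional to $n$ we do not improve on \cite{NB}: the key equation then concerns an $\OO$-module of rank two, for which we have no analogue of \eqref{eq:norm}.
We have not implemented the algorithms or tried to minimise the logarithmic factors.

\appendices

\section{Arithmetic in $\OO$ and $\OO_\chi$}\label{app:arith}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For part 1, both factors have $x$-degree at most $t/q$ and $y$-degree less than $q$.
Kronecker substitution multiplies them in time $\Ot(t)$, and a single pass with $y^q=x^{q+1}-y$ reduces the result.

For part 2, choose a scalar multiple $v$ of the monomial of order $-\ord h_2$ such that $\ord(1-h_2v)<0$.
Repeatedly replace $v$ by $v(2-h_2v)$, dropping the terms of order less than $-\ord h_2-2t$.
This squares $1-h_2v$, up to an error of order less than $-2t$.
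After $O(\log t)$ rounds we have $\ord(1-h_2v)<-2t$, and so $\ord(h_1v-h_1/h_2)<-t$.
After multiplication by a power of $x$, all operands are elements of $\OO$ of order $O(t)$, so part 1 applies.
A similar iteration appears in \cite[Proposition 4.1]{Li}.

Both arguments work in $\OO_\chi$, with the monomials $x^iz^l$, $0\le l<p$, of order $pi+(q+1)l$ and the rule $z^p=z+c_\chi x^{q+1}$.

For part 3, write $h_1=\sum_lc_l(x)y^l$ and split the index as $l=l_0+l_1q/Q$. Then
\[
 h_1^Q=\sum_{0\le l_0<q/Q}y^{Ql_0}\sum_{0\le l_1<Q}c_{l_0+l_1q/Q}(x)^Q\,(x^{q+1}-y)^{l_1}.
\]
Each $c_l(x)^Q$ is obtained by raising the coefficients to the power $Q$ and substituting $x^Q$ for $x$.
Each inner sum has $y$-degree less than $Q$ and $x$-degree $O(Qt/q)$.
Divide and conquer on $l_1$ computes it by a linear circuit of size $\Ot(Q^2t/q)$.
There are $q/Q$ inner sums, and no further reduction is needed.
\end{proof}

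\section{The test places}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $s=2$ if $p$ is odd and $s=3$ if $p=2$, so that $s$ divides $q^2-1$.
Put $M=s(q^2-1)$, which is prime to $p$ and lies in the stated range.
Find a generator $\gamma$ of $K^*$ by search, in time $\Ot(q^2)$.
Every prime factor of $M$ divides $q^2-1$, and $4\mid M$ implies $4\mid q^2-1$.
Under these conditions $x^M-\gamma$ is irreducible over $K$ \cite[Theorem 3.75]{LN}.
Let $\xi$ be a root, and put $\zeta=\xi^{q+1}$.

Since $q^2\equiv1 \pmod s$, the number $M$ divides $q^{2s}-1$.
Hence $\xi^{q^{2s}-1}$ lies in $K$, and its $(q+1)$th power $c=\zeta^{q^{2s}-1}$ lies in $\FF_q$.
We have $c\ne1$, because $\zeta$ has degree at least $s(q-1)>s$ over $K$.
Put
\[
 \eta=\frac1{1-c}\sum_{i=0}^{2s-1}(-1)^i\zeta^{q^i}.
\]
The sum $\eta^q+\eta$ telescopes to $(\zeta-\zeta^{q^{2s}})/(1-c)=\zeta$, as required.

To compute $\ev(h)$, reduce the $q$ coefficients of $h$ modulo $x^M-\gamma$, and evaluate the resulting polynomial over $L$ at the $q$ points $\eta+b$.
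If $\ord h\le3n/2$, these coefficients have degree less than $M$, so interpolation over $L$ recovers them.
Finally, the $Q$th power sends $a\xi^i$ to $a^Q\gamma^{\lfloor Qi/M\rfloor}\xi^{Qi\bmod M}$ for $a\in K$, and $i\mapsto Qi\bmod M$ is a permutation.
Inverting this map proves part 3.
\end{proof}

\section{Sums over hyperplanes}\label{app:radon}

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
Fix $0\le i<e$ and consider the forms $\chi(b)=c_1b_1+\dots+c_ib_i+b_{i+1}$.
Put $\theta_0(c_1,\dots,c_i;t)=\theta(\chi,t)$, and for $l=1,\dots,i$ compute
\[
 \theta_l(b_1,\dots,b_l,c_{l+1},\dots,c_i;t)
 =\sum_{c_l\in\FF_p}\theta_{l-1}(b_1,\dots,b_{l-1},c_l,\dots,c_i;\,t+c_lb_l).
\]
The contribution of these forms to the sum at $b$ is $\theta_i(b_1,\dots,b_i;b_{i+1})$.
Each table has $p^{i+1}$ entries, and each entry is a sum of $p$ terms.
Doing this for every $i$, and adding the $e$ contributions at each $b$, gives a network of additions with $O(epq)$ edges.
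This proves part 1.
The map in part 2 is the transpose, and is computed by the same network with its edges reversed.
\end{proof}

\end{document}
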